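# How far ahead does the prior distribution of the number of species determine Gibbs-type predictions?

Claude

*Autonomous unpublished manuscript*

## Summary

A Gibbs-type prior is usually chosen by examining the distribution it gives to the number $K_n$ of species in a basic sample of size $n$. It is then used to predict $m$ further observations. We ask how much two such priors can disagree if they share the index $\sigma\in(0,1)$ and give exactly the same distribution to $K_n$. Disagreement is averaged over the basic sample. The posterior distributions of the number of new species are close in total variation if $m=o(n^{3/2})$, and the Bayes estimates of the discovery probability are close if $m=o(n^3)$. Both exponents are sharp in the worst case. If one prior is held fixed, the first range extends to $m=o(n^{1+1/\sigma})$. This is sharp under a regularity condition satisfied by the two-parameter Poisson–Dirichlet and normalized inverse Gaussian processes. The upper bounds come from a two-dimensional moment problem involving the sample coverage.

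*Some key words:* Bayesian nonparametrics; Discovery probability; Gibbs-type prior; Moment problem; Prior elicitation; Sample coverage.

## 1. Introduction

Suppose that $j$ species have been recorded among $n$ units and that $m$ more units may be drawn. For Gibbs-type priors, Lijoi et al. (2007) obtained (a) the posterior distribution of the number of new species among the additional units, and (b) the Bayes estimate of the probability that draw $n+m+1$ yields a new species. In their numerical example, priors are calibrated and compared through the distribution of $K_n$, the number of species in the basic sample. Both (a) and (b), however, involve features of the prior that this distribution does not fix. It is therefore natural to ask how much of the answer has been chosen once the distribution of $K_n$ has been chosen.

We show that, for a given index $\sigma\in(0,1)$, almost all of it has been chosen, even when $m$ is far larger than $n$. The worst-case horizons are $n^{3/2}$ for (a), in total variation, and $n^3$ for (b), in absolute error. Both errors are averaged over $K_n$, and neither exponent depends on $\sigma$. The worst case requires priors under which nearly all $n$ units may be distinct. When that event is negligible, (a) is determined for $m=o(n^{1+1/\sigma})$ and (b) is determined for all $m$.

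Elicitation through the number of clusters is well established; see Dorazio (2009) and Lee (2026). Several results describe a weak dependence of Gibbs-type predictions on the prior. Arbel & Favaro (2021) expand the predictive probabilities of a fixed prior for large $n$, and Koriyama (2025) studies estimation and prediction under mixtures of Poisson–Dirichlet processes. Our upper bounds hold for every $n$ and $m$, uniformly over priors of index $\sigma$, with no regularity conditions. The question also differs from extrapolation without a model, where the horizon is $n\log n$ (Orlitsky et al., 2016), because what is extrapolated here is a prior distribution.

The closest result known to us concerns binary data. Theorem 1.2 of Bogdanov et al. (2019) implies that two infinite exchangeable binary sequences agreeing in law on $n$ coordinates are within $CN^{3/2}\exp(-cn^2/N)$ in total variation on $N$ coordinates. In that setting, agreement means equality of $n$ moments of a mixing measure. For Gibbs-type priors the likelihoods are ratios of Wright functions, and polynomials become available only after the sample coverage is adjoined as a second variable.

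Two of our techniques are borrowed. The passage from equal moments to Lipschitz test functions by polynomial approximation is standard; see Kong & Valiant (2017). Our worst-case examples adapt the divided differences at square nodes used by Špalek (2008). The relation $n=N^{2/3}$ also appears in the lower bound of Aaronson & Shi (2004) for element distinctness, although we do not use that result.

Section 2 gives the setting, § 3 the results and § 4 two illustrations. Proofs are in the Appendix.

## 2. Gibbs-type priors that agree on the basic sample

Fix $\sigma\in(0,1)$. Under a Gibbs-type prior of index $\sigma$, a given partition of $n$ observations into $k$ species with frequencies $n_1,\ldots,n_k$ has probability $V_{n,k}\prod_{i=1}^k(1-\sigma)_{n_i-1}$. Here $(a)_r=a(a+1)\cdots(a+r-1)$, $V_{1,1}=1$ and
$$V_{n,k}=(n-k\sigma)V_{n+1,k}+V_{n+1,k+1}.\tag{1}$$
We consider discrete priors with infinitely many species almost surely. Define the Wright function
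$$W_\gamma(s)=\sum_{l\ge0}\frac{(-s)^l}{l!\,\Gamma(\gamma-l\sigma)}.$$
By Pitman (2003) and Gnedin & Pitman (2005, Theorem 12), the weights of these priors correspond one-to-one to probability measures $\mu$ on $(0,\infty)$ through
$$V_{n,k}=\int V_{n,k}(s)\,\mu(ds),\qquad V_{n,k}(s)=(\sigma s)^{k-1}\frac{W_{n-k\sigma}(s)}{W_{1-\sigma}(s)}.\tag{2}$$
The measure $\mu$ is the law of the diversity $S=\lim K_n/n^\sigma$, and we identify the prior with it. The subscript $s$ on a probability or expectation denotes conditioning on $S=s$.

Write $\mu\sim_n\mu'$ if the two priors give $K_n$ the same distribution. By (1), this means that they have the same $V_{r,k}$ for all $r\le n$, so the basic sample has the same partition law under both. For $n\ge4$ that law determines $\sigma$, through the ratio of the probabilities of the frequencies $(3,1)$ and $(2,2)$. A common index is thus part of agreeing on the basic sample.

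Put $N=n+m$. Following Lijoi et al. (2007), let $K^{(n)}_m=K_N-K_n$ and
$$\hat D^{(n:j)}_m(\mu)=\mathrm{pr}_\mu(K_{N+1}=K_N+1\mid K_n=j).$$
For $\mu\sim_n\mu'$, we measure disagreement about (a) and (b) by
$$\Delta_{n,m}(\mu,\mu')=\frac12\sum_{j=1}^n\mathrm{pr}(K_n=j)\sum_{k=0}^m\big|\mathrm{pr}_\mu(K^{(n)}_m=k\mid K_n=j)-\mathrm{pr}_{\mu'}(K^{(n)}_m=k\mid K_n=j)\big|,$$
$$\delta_{n,m}(\mu,\mu')=\sum_{j=1}^n\mathrm{pr}(K_n=j)\,\big|\hat D^{(n:j)}_m(\mu)-\hat D^{(n:j)}_m(\mu')\big|.$$
Both lie in $[0,1]$. The first equals the total variation distance between the two laws of $(K_n,K_N)$.

Let $U_r$ be the coverage of the first $r$ observations, that is, the total proportion of the species they contain. Let $(T_s)$ be the stable subordinator with $E(e^{-\lambda T_s})=\exp(-s\lambda^\sigma)$, and let $f_s$ be the density of $T_s$. Given $S=s$ and $K_r=j$, the coverage has density
$$\frac{u^{\gamma-1}f_s(1-u)}{\Gamma(\gamma)W_\gamma(s)}\quad(0<u<1),\qquad\gamma=r-j\sigma;\tag{3}$$
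see Pitman (2003) and Arbel et al. (2017). For the proofs, (3) may be taken as the definition of $U_r$.

**Proposition 1.** *For integers $a,b\ge0$ and $1\le j\le r$,*
$$E_\mu\big\{(\sigma SU_r^{1-\sigma})^a\,U_r^b\mid K_r=j\big\}=\frac{\Gamma\{r-j\sigma+a(1-\sigma)+b\}}{\Gamma(r-j\sigma)}\,\frac{V_{r+a+b,\,j+a}}{V_{r,j}}.$$
*Hence, if $\mu\sim_n\mu'$, the pair $(SU_r^{1-\sigma},U_r)$ has the same mixed moments of total degree at most $n-r$ under both priors.*

## 3. The range of the predictions

Throughout, $n\ge2$ and $m\ge0$. Limits are taken as $n\to\infty$, with $m$ depending on $n$.

**Proposition 2.** *There is a constant $C$, depending only on $\sigma$, such that, whenever $\mu\sim_n\mu'$,*
$$\Delta_{n,m}(\mu,\mu')\le C\,\frac{n+m}{n^{3/2}},\qquad\delta_{n,m}(\mu,\mu')\le C\Big(\frac{n+m}{n^3}\Big)^{1/2}.$$

For $m\le n$, the bounds are $O(n^{-1/2})$ and $O(n^{-1})$. The ranges of $m$ in which they tend to zero have the best possible exponents.

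**Proposition 3.** *There are priors $\mu_n\sim_n\mu_n'$ such that*

(i) *$\Delta_{n,m}(\mu_n,\mu'_n)\to1$, if $m/n^{3/2}\to\infty$;*

(ii) *$\delta_{n,m}(\mu_n,\mu'_n)\to1$, if $m/n^3\to\infty$.*

*In each case the priors can be taken to be finite mixtures, over $\theta$, of Poisson–Dirichlet processes with parameters $(\sigma,\theta)$.*

These examples depend on basic samples with very few ties. The next result bounds the disagreement when such samples are improbable.

**Proposition 4.** *Let $\eta\in(0,1)$, $\mu\sim_n\mu'$ and $\epsilon_n=\mathrm{pr}\{K_n>(1-\eta)n\}$. There is a constant $C$, depending only on $\sigma$ and $\eta$, such that*
$$\Delta_{n,m}(\mu,\mu')\le C\Big(\frac{n+m}{n^{1+1/\sigma}}\Big)^{\sigma/2}+8\epsilon_n,\qquad\sup_{m\ge0}\delta_{n,m}(\mu,\mu')\le\frac Cn+8\epsilon_n.$$

Now hold one prior fixed. Call $\mu$ *regular* if it has density $h(s)W_{1-\sigma}(s)$, where $h$ is positive and continuous on $(0,\infty)$ and $\liminf_{s\to\infty}s^\alpha h(s)>0$ for some $\alpha\in[0,1)$.

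**Proposition 5.** *Let $\mu$ be a prior that does not depend on $n$.*

(i) *If $m/n^{1+1/\sigma}\to0$, then $\sup_{\mu'\sim_n\mu}\Delta_{n,m}(\mu,\mu')\to0$.*

(ii) *If $\mu$ is regular and $m/n^{1+1/\sigma}\to\infty$, then $\sup_{\mu'\sim_n\mu}\Delta_{n,m}(\mu,\mu')\to1$.*

*Remark 1.* Sharpness refers to the three horizons. We do not claim that the rates below them are optimal. The results assume exact agreement of the laws of $K_n$, and they do not cover $\sigma\le0$. The alternatives in Proposition 5(ii) put most of the mass of $S$ on a fine grid. Total variation detects this, but weaker distances need not.

*Example 1: The two-parameter Poisson–Dirichlet process.* Here $h(s)\propto s^{\theta/\sigma}$, so the prior is regular for every $\theta>-\sigma$ and its horizon is $n^{1+1/\sigma}$.

The upper bounds also allow $\theta$ to grow with $n$. If $\theta\le\lambda n$ for some $\lambda>0$, each of the last $\lfloor n/2\rfloor$ draws of the basic sample repeats a species with conditional probability at least $(1-\sigma)/(2\lambda+1)$. For $\eta$ equal to a quarter of this number, $\epsilon_n$ is exponentially small. Thus every prior of index $\sigma$ with the same law of $K_n$ reproduces the Poisson–Dirichlet discovery estimate with mean absolute error $O(1/n)$, uniformly in $m$.

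*Example 2: The normalized inverse Gaussian process.* Here $\sigma=1/2$ and $h(s)=\exp(\theta-\theta^2/s^2)$. For fixed $\theta>0$ the prior is regular, so the horizon for the posterior distribution of $K_m^{(n)}$ is $n^3$.

## 4. Illustrations

### 4·1. *A small exact example*

Take $\sigma=1/2$ and $n=3$. Mix the Poisson–Dirichlet processes having $\theta=0,2$ with weights $1/19,18/19$. Separately, mix those having $\theta=1,3$ with weights $9/19,10/19$. Both mixtures give $K_3=1,2,3$ the probabilities $3/38,12/38,23/38$. Their estimates $\hat D_0^{(3:j)}$ are as follows.

| | $j=1$ | $j=2$ | $j=3$ |
|---|---|---|---|
| First mixture | $5/12$ | $7/12$ | $16/23$ |
| Second mixture | $41/96$ | $55/96$ | $129/184$ |

Thus the law of $K_n$ does not determine even the next prediction exactly. Yet these estimates differ by at most $1/96$, although the mixtures have no component in common.

### 4·2. *The role of the index*

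Lijoi et al. (2007) compare priors with $\sigma=1/4$, $1/2$ and $3/4$. For these indices, Proposition 5 gives the horizons $n^5$, $n^3$ and $n^{7/3}$. The index $0{\cdot}612$ fitted to their genomic data gives an exponent of about $2{\cdot}63$. A larger index therefore shortens the range over which the law of $K_n$ determines the posterior. Their applications have $m\le n$, which is of smaller order than all these horizons. We have not evaluated the constants, so this comparison concerns orders of magnitude only.

## Appendix

### *Technical details*

The letters $c,C$ denote positive constants that depend only on $\sigma$ unless stated otherwise, and $x\asymp y$ means $cy\le x\le Cy$.

*Wright functions.* We use the standard identities, valid for $\gamma,s>0$,
$$\Gamma(\gamma)W_\gamma(s)=E\{(1-T_s)^{\gamma-1};T_s<1\},\qquad W_\gamma'=-W_{\gamma-\sigma},\qquad W_\gamma=\gamma W_{\gamma+1}+\sigma sW_{\gamma+1-\sigma},\tag{A1}$$
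$$\int_0^\infty s^zW_\gamma(s)\,ds=\frac{\Gamma(z+1)}{\Gamma\{\gamma+\sigma(z+1)\}}\quad(\mathrm{Re}\,z>-1).\tag{A2}$$
If $U$ has density (3), for any $\gamma>0$, then
$$E(U^v)=\frac{\Gamma(\gamma+v)W_{\gamma+v}(s)}{\Gamma(\gamma)W_\gamma(s)}\quad(v>-\gamma).\tag{A3}$$

*Proof of Proposition 1.* Apply (A3) with $\gamma=r-j\sigma$ and $v=a(1-\sigma)+b$. By (2),
$$(\sigma s)^aW_{\gamma+v}(s)/W_\gamma(s)=V_{r+a+b,j+a}(s)/V_{r,j}(s).$$
Integrate against the posterior law $V_{r,j}(s)\mu(ds)/V_{r,j}$. □

*The discovery chain.* Under $\mathrm{pr}_s$, the sequence $(K_i)$ is a Markov chain. From $K_i=k$ it moves up with probability $p_{i-k\sigma}$, where
$$p_\gamma=\sigma sW_{\gamma+1-\sigma}/W_\gamma,\qquad q_\gamma=1-p_\gamma=\gamma W_{\gamma+1}/W_\gamma.$$
Set
$$t=(\sigma s)^{1/(1-\sigma)},\qquad\phi_\gamma=\min\{(t/\gamma)^{1-\sigma},\gamma/t\},\qquad e_\gamma=s\,\partial_s\log(p_\gamma/q_\gamma).$$
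Iterating $\sigma sW_{\gamma+1-\sigma}\le W_\gamma$ in (A3) gives, for integers $a\ge0$,
$$E\{(tU)^{a(1-\sigma)}\}\le\Gamma\{\gamma+a(1-\sigma)\}/\Gamma(\gamma)\le(\gamma+a)^{a(1-\sigma)}.\tag{A4}$$

**Lemma A1.** *Uniformly in $\gamma\ge1-\sigma$ and $s>0$:*

(i) *$q_\gamma\asymp\min(1,\gamma/t)$ and $p_\gamma q_\gamma\asymp\phi_\gamma$;*

(ii) *$1\le e_\gamma\le1/(1-\sigma)$;*

(iii) *$|p_\gamma-p_{\gamma-\sigma}|\le C/\gamma$, provided $\gamma\ge1$.*

*Proof.* (i) Let $\kappa=\sigma s\Gamma(\gamma)/\Gamma(\gamma+1-\sigma)\asymp(t/\gamma)^{1-\sigma}$. By (A3), $q_\gamma=E(U)$ and $p_\gamma=\kappa E(U^{1-\sigma})$. Therefore
$$\kappa q_\gamma\le p_\gamma\le\kappa q_\gamma^{1-\sigma}.$$
It follows that $p_\gamma\asymp\min(1,\kappa)$. It also follows that either $q_\gamma\ge1/2$ or $q_\gamma\ge(2\kappa)^{-1/(1-\sigma)}\ge c\gamma/t$. Finally, Jensen's inequality and (A4), with $a=\lceil1/(1-\sigma)\rceil$, give $tq_\gamma\le\gamma+a\le C\gamma$.

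(ii) Write $W=W_{\gamma+1}$ and $R=R_\gamma=\gamma p_\gamma/q_\gamma=-\sigma sW'/W$, so that $e_\gamma=sR'/R$. By Kanter (1975), $\mathrm{pr}(T_1\le x)$ is a mixture of the functions $\exp\{-vx^{-\sigma/(1-\sigma)}\}$, $v>0$. Since
$$\Gamma(\gamma)W(s)=\int_0^1(1-x)^{\gamma-1}\mathrm{pr}(T_s\le x)\,dx,$$
$W$ is a positive mixture of decreasing exponentials in $t$, and so is log-convex in $t$. Hence $R/t$ is nonincreasing, which is the upper bound.

The lower bound is the log-concavity of $W$ in $s$, for which see Ferreira & Simon (2024). We include a direct argument. Independence of increments and scaling give, for $v>0$,
$$\frac{W(s+v)}{W(s)}=E\Big[(1-T_v)^\gamma\,\frac{W\{s(1-T_v)^{-\sigma}\}}{W(s)};\ T_v<1\Big].$$
We may differentiate under the expectation because the mixture representation makes $sW'(s)$ bounded.

Suppose that $R(s')\ge R(s)$ for all $s'\ge s$. Then the right-hand side has nonpositive derivative at $s$. On the left-hand side this means $R(s+v)/(s+v)\ge R(s)/s$ for every $v$. Thus $e_\gamma\ge1$, and in particular $R'>0$, at any such point $s$.

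By (i), $R\to\infty$ as $s\to\infty$. For any $s_1$, therefore, $R$ attains its minimum over $[s_1,\infty)$ at a point of the kind just considered. Since $R'>0$ there, that point is $s_1$. So $e_\gamma\ge1$ everywhere.

(iii) Differentiation using (A1) gives $e_\gamma=1+(R_\gamma-R_{\gamma-\sigma})/\sigma$. Hence $|R_\gamma-R_{\gamma-\sigma}|\le C$. Now use $q_\gamma=\gamma/(\gamma+R_\gamma)$. □

Let $\ell_N=s\,\partial_s\log V_{N,K_N}(s)$ be the score of the path $(K_1,\ldots,K_N)$, and let $I_N=E_s(\ell_N^2)$.

**Lemma A2.** *Under $\mathrm{pr}_s$, $(\ell_N)$ is a centred martingale. For $N\ge2$,*
$$I_N\asymp N\phi_N,\qquad\mathrm{var}_s(K_N)\le I_N\le CE_s(N-K_N),\qquad\mathrm{cov}_s(K_N,\ell_N)\ge(1-\sigma)I_N.$$

*Proof.* With $\gamma=i-\sigma K_i$, we have $\ell_{i+1}-\ell_i=(K_{i+1}-K_i-p_\gamma)e_\gamma$. Since $\gamma\asymp i$, Lemma A1 gives
$$I_N\asymp\sum_{i<N}E_s(p_\gamma q_\gamma)\asymp\sum_{i<N}\phi_i\asymp N\phi_N.$$
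The first sum is at most $\sum_{i<N}E_s(q_\gamma)=E_s(N-K_N)$.

Also $V_{N,k+1}(s)/V_{N,k}(s)=R_{N-1-k\sigma}$. Thus $\ell_N$ is a function of $K_N$ whose increments lie in $[1,1/(1-\sigma)]$. The other two inequalities follow on writing the variances and the covariance in terms of two independent copies of $K_N$. □

The next lemma is where agreement on the basic sample is used.

**Lemma A3.** *Let $G:(0,\infty)\to[-1,1]$ be locally Lipschitz, with $|sG'(s)|^2\le L^2\phi_n$ almost everywhere. If $\mu\sim_n\mu'$, then*
$$\Big|\int G\,d\mu-\int G\,d\mu'\Big|\le C(1+L)/n.$$

*Proof.* We may assume that $n$ is large. Put $r=\lceil n/2\rceil$, $d=\lfloor n/4\rfloor$, $U=U_r$ and $Z=\sigma S(U/n)^{1-\sigma}$. By Proposition 1, a polynomial in $(Z,U)$ of degree at most $d$ in each variable has the same mean under both priors. By (A4), $E(Z^d)\le1$.

We first show that $(Z,U)$ avoids the origin. Condition on $S=s$ and $K_r=j$, so that $\gamma=r-j\sigma\ge(1-\sigma)n/2$. For $b=\lfloor(1-\sigma)n/4\rfloor$, (A3) and Lemma A1(i) give
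$$E(U^{-b})=\prod_{l=1}^bq_{\gamma-l}^{-1}\le\{C(1+t/n)\}^b.$$
Since $(1+t/n)U=U+Z^{1/(1-\sigma)}$, Markov's inequality provides $c_0\in(0,1/2)$, depending only on $\sigma$, such that under every prior
$$\mathrm{pr}\{\max(Z,U)<2c_0\}\le e^{-b}.$$

Now $S=s(Z,U)$, where $s(z,u)=n^{1-\sigma}zu^{\sigma-1}/\sigma$. In these coordinates,
$$\phi_n=\min\{zu^{\sigma-1},\,uz^{-1/(1-\sigma)}\}\le C\min(z,u)\quad\text{when }\max(z,u)\ge c_0.$$
Take a fixed Lipschitz function $\chi(z,u)$, with values in $[0,1]$, that is zero for $\max(z,u)\le c_0$ and one for $\max(z,u)\ge2c_0$. Define
$$\Phi(x,y)=\chi(x^2,y^2)\,G\{s(x^2,y^2)\}.$$
Where $\chi\neq0$, the partial derivatives of the second factor are bounded by $2|sG'|/\min(|x|,|y|)\le CL$. Hence $\Phi$ extends to the rectangle $x^2\le8$, $y^2\le1$, with Lipschitz constant $C(1+L)$.

Apply Jackson's theorem in each variable, using the positive Jackson operator (Lorentz, 1966), and symmetrize in $x$ and $y$. This gives a polynomial $P(z,u)$, of degree at most $d$ in each variable, such that on the rectangle
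$$|P(x^2,y^2)|\le1,\qquad|P(x^2,y^2)-\Phi(x,y)|\le C(1+L)/d.$$
For $z>8$ and $0\le u\le1$, Chebyshev's bound on the growth of polynomials gives $|P(z,u)|\le(z/2)^d$. Under either prior, therefore,
$$E|G(S)-P(Z,U)|\le C(1+L)/d+2e^{-b}+2^{1-d}E(Z^d)\le C(1+L)/n.$$
Since the two means of $P(Z,U)$ coincide, the lemma follows. □

*Proof of Proposition 2.* Note that $\phi_N\le\min\{1,(N/n)\phi_n\}$. For $G(s)=\mathrm{pr}_s\{(K_n,K_N)\in A\}$, the Cauchy–Schwarz inequality gives
$$|sG'|^2\le I_N\le C(N^2/n)\phi_n.$$
Lemma A3 then proves the bound on $\Delta_{n,m}$.

For $\delta_{n,m}$, let $p=p_{N-\sigma K_N}$ and $D(s)=E_s(p)$. Let $\xi(j)$ be the sign of $\hat D_m^{(n:j)}(\mu)-\hat D_m^{(n:j)}(\mu')$. For any function $g$ with values in $[0,1]$, define
$$G(s)=E_s[\xi(K_n)\{p-g(K_n)\}].$$
Since $\mu\sim_n\mu'$, we have $\int G\,d(\mu-\mu')=\delta_{n,m}$ whatever the choice of $g$. By the martingale property,
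$$sG'=E_s(\xi\,s\partial_sp)+E_s\{\xi(p-D)\ell_N\}+E_s\{\xi(D-g)\ell_n\}.$$
Lemmas A1 and A2 give $|s\partial_sp|\le C\phi_N$ and $\mathrm{var}_s(p)\le CI_N/N^2$. Thus
$$|sG'|\le C\phi_N+[I_nE_s\{D-g(K_n)\}^2]^{1/2}.\tag{A5}$$
With $\xi=1$ and $g=0$, the third term in the expression for $sG'$ vanishes, and we obtain $|sD'|\le C\phi_N$.

It remains to choose $g$. Let $y(s)=\{E_s(n-K_n)\}^{1/2}$. Lemma A1(i) gives $y^2\le Cn\min(1,n/t)$, and Lemma A2 gives $-sy'\ge cn\phi_n/y$. So $D$ is a function of $y$. Treating $t\le n$ and $t>n$ separately, we find
$$|dD/dy|\le C\{n+\min(t,N)\}^{1/2}/n.\tag{A6}$$
Hence $D=F(y)$ for some $F:\mathbb R\to[0,1]$ with Lipschitz constant $CN^{1/2}/n$. Take $g(j)=F\{(n-j)^{1/2}\}$. By Lemma A2,
$$E_s\{y-(n-K_n)^{1/2}\}^2\le\mathrm{var}_s(K_n)/y^2\le C.$$
Now (A5) gives $|sG'|^2\le C(N/n)\phi_n$, and Lemma A3 applies. □

*Proof of Proposition 4.* Constants may now depend on $\eta$. Since $E_s(n-K_n)\le Cn^2/t$, there is $B\ge1$ such that $\mathrm{pr}_s\{K_n>(1-\eta)n\}\ge1/2$ whenever $t>Bn$. Each prior therefore gives $\{t>Bn\}$ mass at most $2\epsilon_n$.

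Let $s_B$ correspond to $t=Bn$. In the preceding proof, replace each $G(s)$ by $G\{\min(s,s_B)\}$. This changes $\int G\,d(\mu-\mu')$ by at most $8\epsilon_n$.

For $t\le Bn$ we have $\phi_N\le B^2(n/N)^{1-\sigma}\phi_n$. For $\Delta_{n,m}$, Lemma A3 therefore applies with $L^2=CN^\sigma n^{1-\sigma}$. For $\delta_{n,m}$, we need $D=F(y)$ only on $t\le Bn$, where (A6) allows the Lipschitz constant $Cn^{-1/2}$. Then (A5) shows that Lemma A3 applies with $L=C$. □

The lower bounds on $\Delta_{n,m}$ use a standard affinity argument.

**Lemma A4.** *Consider finitely many priors, labelled by distinct integers $l$. Let $p^l_{i,k}=1-q^l_{i,k}$ be the probability, under prior $l$, of a new species given $K_i=k$. Suppose that, for some $\omega>0$ and all $l,l'$,*
$$\sum_{i<N}\min_{k\le i}\Big[\big\{(p^l_{i,k})^{1/2}-(p^{l'}_{i,k})^{1/2}\big\}^2+\big\{(q^l_{i,k})^{1/2}-(q^{l'}_{i,k})^{1/2}\big\}^2\Big]\ge2\omega|l-l'|.$$
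*Then some function $\hat l$ of $K_N$ satisfies $\mathrm{pr}_l(\hat l\ne l)\le2/(e^\omega-1)$ for every $l$.*

*Proof.* Let $\hat l$ maximize $V^l_{N,K_N}$. The likelihood ratio of the path is $V^{l'}_{N,K_N}/V^l_{N,K_N}$. By successive conditioning, its square root has mean at most $e^{-\omega|l-l'|}$ under prior $l$. Apply Markov's inequality and sum over $l'\ne l$. □

*Proof of Proposition 3.* The Poisson–Dirichlet process with $\theta=1/x$ has
$$V_{n,k}=\frac{x^{n-k}\prod_{i=1}^{k-1}(1+i\sigma x)}{\psi(x)},\qquad\psi(x)=\prod_{i=1}^{n-1}(1+ix).$$
The numerator has degree $n-1$, so its divided differences of order $n$ vanish. For nodes $0<x_0<\cdots<x_n$, the weights
$$w_l=\psi(x_l)\Big/\prod_{l'\ne l}(x_l-x_{l'})$$
therefore annihilate every $V_{n,k}$, and hence sum to zero. They alternate in sign. Their normalized positive and negative parts define mixtures $\mu_n\sim_n\mu_n'$.

We use nodes of the form $x=x_*+v/(2n^3)$, together with
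$$\frac{\psi(x)}{\psi(x_*)}\le e^{v/(4n)},\qquad\prod_{\substack{0\le l'\le r\\l'\ne l}}|l^2-l'^2|=\frac{(r+l)!\,(r-l)!}2\ge\frac{(r!)^2}2e^{l^2/(2r)}\quad(1\le l\le r).\tag{A7}$$

(i) Take $x_*=1/(2n^3)$ and $v=l^2$, for $l=0,\ldots,n$. By (A7), $|w_l/w_0|\le2e^{-l^2/(4n)}$. Both mixtures therefore give mass $1-o(1)$ to labels $l\le n^{3/5}$, and for these labels $x_l\le n^{-9/5}$.

Let $N_0=\min(N,n^{9/5})$. We have $q_{i,k}=(i-k\sigma)x/(1+ix)$. For $i<N_0$ and $x\le n^{-9/5}$, the derivative of $q_{i,k}^{1/2}$ with respect to $x^{1/2}$ is at least $ci^{1/2}$. Also $|x_l^{1/2}-x_{l'}^{1/2}|\ge c|l-l'|n^{-3/2}$. Lemma A4 applies to these labels with $\omega=cN_0^2/n^3\to\infty$. The event that $\hat l$ is even then has probability tending to one under one mixture and to zero under the other.

(ii) Put $\varepsilon=(n^3/N)^{1/2}$, which is eventually less than $1/2$. Take $x_*=N^{-2}$ and $v\in\{0,\varepsilon,1,4,\ldots,(n-1)^2\}$. By (A7), the absolute weight at $v=l^2$ is at most $4\varepsilon/l^2$ times that at $v=0$. The weights at $0$ and $\varepsilon$ have opposite signs. So one mixture gives mass at least $1-7\varepsilon$ to $\theta=N^2$, while the other is supported on $\theta\le2n^3/\varepsilon=2\varepsilon N$.

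For given $\theta$, the prior probability of a new species at draw $N+1$ is
$$\prod_{i=1}^N\Big(1-\frac{1-\sigma}{\theta+i}\Big).$$
This lies between $1-N/\theta$ and $\{(\theta+1)/(\theta+N+1)\}^{1-\sigma}$. It therefore tends to one under the first mixture and to zero under the second. The difference is a lower bound for $\delta_{n,m}$. □

For a fixed prior we need an inequality of Bernstein type. Let $\mathcal V_n$ be the real linear span of $V_{n,1}(s),\ldots,V_{n,n}(s)$. Its elements are bounded, and it contains the constants.

**Lemma A5.** *Let $\mu$ be regular and $0<a<b<\infty$. For all large $n$ and all $G\in\mathcal V_n$,*
$$\int_a^b|G'(s)|\,ds\le Cn^{(1+\sigma)/2}\int|G|\,d\mu,$$
*where $C$ depends only on $\sigma,\mu,a,b$.*

*Proof.* Normalize so that $\int|G|\,d\mu=1$. By (2),
$$H(s)=G(s)W_{1-\sigma}(s)=\sum_{j=1}^na_js^{j-1}W_{n-j\sigma}(s)$$
is entire. Define
$$A=\int_0^\infty|H(s)|s^{-\alpha}ds,\qquad M=\max\Big\{1,\max_{|s|\le n^{1-\sigma}}|H(s)|\Big\}.$$
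Regularity gives $\int_{a/2}^\infty|H(s)|s^{-\alpha}ds\le C$.

We first bound $M$ in terms of $A$. Let $Q(z)=\sum_ja_j(z+1)_{j-1}$, a polynomial of degree less than $n$. By (A2) and the series for $W_\gamma$,
$$\int_0^\infty s^zH(s)\,ds=\frac{\Gamma(z+1)Q(z)}{\Gamma(n+\sigma z)},\qquad H(s)=\sum_{l\ge0}\frac{Q(-1-l)(-s)^l}{l!\,\Gamma\{n-\sigma(l+1)\}}.$$
The first identity gives $|Q|\le CA\Gamma(n)e^{2n}$ on the segment $\mathrm{Re}\,z=-\alpha$, $|\mathrm{Im}\,z|\le n$. A polynomial of degree at most $n$ that is bounded by one on $[-1,1]$ is bounded by $(1+2|w|)^n$ at any complex $w$. Hence
$$|Q(-1-l)|\le CA\Gamma(n)e^{2n+2l}.$$
The recurrence for the gamma function gives $\Gamma(n)/|\Gamma\{n-\sigma(l+1)\}|\le(n+l+1)^{\sigma l+2}$. For $|s|\le n^{1-\sigma}$, it follows that
$$|H(s)|\le CAe^{2n}\sum_{l\ge0}\frac{(n+l+1)^2}{l!}\Big\{e^2n\Big(1+\frac{l+1}n\Big)^\sigma\Big\}^l\le Ae^{Cn}.\tag{A8}$$
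For the last step, split the sum at $l=Bn$, with $B$ a large constant. The earlier terms total at most $e^{Cn}$. Because $\sigma<1$, each later term is at most $(n+l+1)^22^{-l}$.

Next let $\Psi(w)=\int_a^b|H(ws)|\,ds$. The function $\log\Psi$ is subharmonic. Put $\rho=n^{1-\sigma}/(2b)$. For large $n$ we have $\Psi\le bM$ on the disc $|w-1/2|\le\rho$. For real $w\ge1/2$ we have $\Psi(w)\le Cw^{\alpha-1}\le C$. The maximum principle, applied to the disc slit along $[1/2,1/2+\rho]$, gives
$$\Psi(w)\le CM^{\beta(w)},\qquad\beta(w)=\frac4\pi\,\mathrm{Re}\arctan\Big\{\Big(\frac{1/2-w}\rho\Big)^{1/2}\Big\},$$
where $\beta$ is the harmonic measure of the circle. For $|w|\le2$ and large $n$,
$$\beta(w)\le C\rho^{-1/2}\,\mathrm{Re}\,(1/2-w)^{1/2}\le1/2.\tag{A9}$$
By Fubini's theorem,
$$\int_0^a|H(s)|s^{-\alpha}ds\le C\int_0^1\Psi(w)w^{-\alpha}dw\le CM^{1/2}.$$
Thus $A\le CM^{1/2}$, and (A8) yields $M\le e^{Cn}$.

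Finally, on $|w-1|\le n^{-(1+\sigma)/2}$, (A9) gives $\beta(w)\le C/n$, so that $\Psi\le C$. Cauchy's formula for $\partial_wH(ws)$ at $w=1$ now gives
$$\int_a^b|sH'(s)|\,ds\le Cn^{(1+\sigma)/2}.$$
The lemma follows because $W_{1-\sigma}$ is smooth and positive on $[a,b]$. □

*Proof of Proposition 5.* Since $K_n/n\to0$ almost surely under $\mu$, part (i) follows from Proposition 4 with $\eta=1/2$.

For (ii), fix $\varepsilon\in(0,1)$, an integer $J>1/\varepsilon$, and $0<a<b<\infty$ with $\mu[a,b]\ge1-\varepsilon/2$. Constants may depend on these choices and on $\mu$. Take equally spaced points $a=s_0<s_1<\cdots$, ending at $b$, whose spacing $\zeta$ satisfies
$$c_1/2\le\zeta n^{(1+\sigma)/2}\le c_1.$$
Divide the points into $J$ grids according to their index modulo $J$. We claim that, if $c_1$ is small enough and $n$ is large, each grid $\mathcal G$ admits a prior $\mu'\sim_n\mu$ with $\mu'(\mathcal G)\ge1-\varepsilon$.

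Suppose not. The laws of $K_n$ arising from priors $\nu$ with $\nu(\mathcal G)\ge1-\varepsilon$ form a convex subset of $\mathbb R^n$ that omits the law under $\mu$. Proper separation (Rockafellar, 1970, Theorem 11.3) gives a nonconstant $G\in\mathcal V_n$ with $\int G\,d\nu\ge\int G\,d\mu$ for all such $\nu$. Since $\mu$ has full support, we may normalize so that $\inf G=0$ and $\int G\,d\mu=1$.

Choosing two-point measures $\nu$ shows that $G\ge1/(1-\varepsilon)$ on $\mathcal G$. Every point of $[a,b]$ is within $J\zeta$ of $\mathcal G$, and $\mu$ has bounded density on $[a,b]$. By Lemma A5,
$$1\ge\int_a^bG\,d\mu\ge\frac{1-\varepsilon/2}{1-\varepsilon}-CJ\zeta\int_a^b|G'|\,ds\ge\frac{1-\varepsilon/2}{1-\varepsilon}-CJc_1.$$
This is false for small $c_1$, which proves the claim.

On $[a,b]$, Lemma A1 gives
$$s\,\partial_sp_\gamma^{1/2}=\tfrac12p_\gamma^{1/2}q_\gamma e_\gamma\ge ci^{(\sigma-1)/2}\qquad(\gamma=i-k\sigma).$$
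Lemma A4 therefore applies to the point masses at the $s_l$, with $\omega=cN^\sigma\zeta^2\to\infty$.

The $J$ events $\{s_{\hat l}\in\mathcal G\}$, one for each grid, are disjoint. One of them thus has probability less than $\varepsilon$ under $\mu$. Under the corresponding $\mu'$ it has probability at least $1-\varepsilon-o(1)$. Hence $\Delta_{n,m}(\mu,\mu')\ge1-2\varepsilon-o(1)$, and $\varepsilon$ was arbitrary. □
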